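\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\eps}{\epsilon}
\newcommand{\cLR}{c_{\mathrm{LR}}}
\newcommand{\cB}{c_{\mathrm{B}}}

\title{The Optimal Regret of Boltzmann Exploration\\ for Bernoulli Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann exploration draws an arm from a softmax of the empirical means, with one learning rate shared by all arms. Gupta, Kong, Srikant and Wang showed that adding phases of pure exploration gives $O(K\log^{1+\alpha}T)$ regret for $K$ Bernoulli arms. We determine the best regret of any policy of this kind. It is $(\cB+o(1))\log T$, where $\cB$ is the value of an explicit linear program. This constant equals the Lai--Robbins constant for $K\le3$, can be strictly larger for every $K\ge4$, and is never more than $4/3$ times as large. We also show that the gap disappears when the softmax is applied to $-1/\hmu$ in place of the empirical mean $\hmu$: one shared learning rate then attains the Lai--Robbins constant. Both this guarantee and the factor $4/3$ hold at every horizon, with a remainder of order $\sum_k\Delta_k^{-1}\log^{2/3}T\,\log^{1/3}(K\log T)$. The algorithms know neither the gaps $\Delta_k$ nor the horizon.
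\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, Boltzmann exploration pulls arm $k$ in time slot $t$ with probability
\begin{equation}\label{eq:BE}
\pi_k(t)\propto e^{\eta_t\sigma(\hmu_k(t))}.
\end{equation}
Here $\hmu_k(t)$ is the empirical mean of the arm, $\eta_t\ge0$ is a learning rate common to all arms, and $\sigma$ is a fixed increasing score. The usual choice is the \emph{linear score} $\sigma(x)=x$. Cesa-Bianchi et al.~\cite{CGLN} showed that natural monotone schedules for $\eta_t$ fail, and gave a schedule with regret $O(K\Delta^{-2}\log T)$ that needs the horizon $T$ and the smallest gap $\Delta$. Gupta et al.~\cite{ABE} removed this prior knowledge. Their Almost Boltzmann Exploration (ABE) alternates \eqref{eq:BE} with round-robin phases, and their main theorem bounds its regret on Bernoulli arms by $O(K\log^{1+\alpha}T)$ plus a term exponential in $\Delta^{-2/\alpha}$. More recently, Overman and Bayati~\cite{OB} bounded the Bayesian regret of \eqref{eq:BE} when many arms are nearly optimal.

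These results leave a large gap to the lower bound of Lai and Robbins~\cite{LR}, which is $(\cLR-o(1))\log T$ with
\[
\cLR(\mu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\kl(\mu_k,\mu_1)}.
\]
Here $\mu_1$ is the best mean, $\Delta_k=\mu_1-\mu_k$, and $\kl$ is the Bernoulli Kullback--Leibler divergence. This constant is attained by KL-UCB~\cite{GC} and Thompson sampling~\cite{AG}. It is also attained by relatives of \eqref{eq:BE}: the minimum empirical divergence rule~\cite{HT} and KL Maillard sampling~\cite{KLMS,ExpKLMS} (see also \cite{BJ}) give arm $k$ the weight $\exp(-n_k\kl(\hmu_k,\max_j\hmu_j))$, or a close variant, where $n_k$ is its number of pulls. Like Boltzmann--Gumbel exploration~\cite{CGLN}, these rules give each arm its own learning rate. They can therefore direct a sample to an arm that needs it. Rule \eqref{eq:BE} cannot: whenever it explores an arm, it explores every arm that looks better at least as much.

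This raises three questions.
\begin{enumerate}
\item What is the smallest regret of \eqref{eq:BE} with the linear score, over all ways of choosing learning rates and pure exploration phases?
\item Can a shared learning rate attain the Lai--Robbins constant on Bernoulli arms?
\item Must the learning rate depend on the data, or is a schedule fixed in advance enough?
\end{enumerate}

Our answers rest on one algorithm, Mixed Boltzmann Exploration (MBE). It pulls each arm once and then follows \eqref{eq:BE} in every slot, with a random, data-dependent $\eta_t$. We prove the following.
\begin{enumerate}
\item With the \emph{reciprocal score} $\sigma(x)=-1/x$, MBE satisfies, on every instance and for every $T>K$,
\[
\E[R(T)]\le\cLR(\mu)\log T+C\sum_{k:\Delta_k>0}\frac{\log^{2/3}T\,\log^{1/3}(K\log T)}{\Delta_k},
\]
where $C$ is an absolute constant. With the linear score the same bound holds with $\frac43\cLR$ in place of $\cLR$ (Theorem~\ref{thm:finite}). Compared with \cite{ABE}, this removes the factor $\log^\alpha T$ and the exponential term.
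\item For the linear score we find the exact optimal constant $\cB(\mu)$. A version of MBE attains it, and no consistent policy built from \eqref{eq:BE} and round-robin phases does better (Theorem~\ref{thm:exact}).
\item We have $\cB=\cLR$ for $K\le3$, but not in general for $K\ge4$. The supremum of $\cB/\cLR$ lies between $1.04$ and $4/3$ (Corollary~\ref{cor:compare}). So the linear score must be given up to reach the Lai--Robbins constant.
\item With the linear score, every consistent schedule fixed in advance loses a factor $\Omega(K)$ on some instance (Theorem~\ref{thm:fixed}).
\end{enumerate}
To our knowledge, neither the optimal constant for the linear score nor the attainability of $\cLR$ with a shared learning rate was known for Bernoulli arms.

\section{Algorithms}

\subsection{Stochastic MAB Problem}

There are $K\ge2$ arms with independent Bernoulli rewards of means $\mu_1,\dots,\mu_K\in[0,1]$, where $\mu_1=\max_k\mu_k$. Let $k_t$ be the arm pulled in slot $t$ and $\tau_k(T)$ the number of pulls of arm $k$ in the first $T$ slots. The regret is $R(T)=\sum_k\Delta_k\tau_k(T)$. We write $n_k(t)=\tau_k(t-1)$, and $\hmu_k(t)$ for the average of these $n_k(t)$ rewards (zero if there are none). Logarithms are natural, and $\log_+=\max\{\log,0\}$. For $0\le x<u<1$,
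\begin{equation}\label{eq:klint}
\kl(x,u)=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}=\int_x^u\frac{s-x}{s(1-s)}\,ds\ge2(u-x)^2.
\end{equation}
If $x<u$ and $u\ge1$, we set $\kl(x,u)=\infty$ and $1/\kl(x,u)=0$.

A \emph{Boltzmann policy with score $\sigma$} does not depend on the horizon, and at each decision it does one of two things. Either it makes a \emph{sweep}, pulling every arm once, or it picks $\eta_t\in[0,\infty)$ and draws one arm from \eqref{eq:BE}. These choices may be randomized and may use the whole history. For the reciprocal score, $e^{-\eta/0}$ means $1$ if $\eta=0$ and $0$ otherwise, and $\eta_t=0$ is required when all empirical means vanish. ABE is a Boltzmann policy with the linear score.

\subsection{Mixtures of Learning Rates}

The Lai--Robbins bound asks for $\log T/\kl(\mu_k,\mu_1)$ pulls of arm $k$. Our starting point is the following: \emph{a single softmax cannot produce these proportions in general, but an average of softmax distributions over the learning rate can.}

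Call $q\in[0,\infty)^K$ a \emph{$\sigma$-mixture} if there is a measure $\nu$ on $[0,\infty)$ with
\[
q_k=\int e^{\eta\sigma(\hmu_k)}\,\nu(d\eta)\qquad\text{for all }k,
\]
where $\hmu$ is the vector of current empirical means. The $\sigma$-mixtures form a convex cone. If a probability vector $p$ is a $\sigma$-mixture with measure $\nu$, then
\begin{equation}\label{eq:law}
\Big(\sum_ke^{\eta\sigma(\hmu_k)}\Big)\nu(d\eta)
\end{equation}
is a probability measure. Drawing $\eta_t$ from it and then an arm from \eqref{eq:BE} selects arm $k$ with probability exactly $p_k$.

We need two elementary identities. For $u>x\ge0$, an integer $m\ge1$ and $\lambda\ge0$,
\begin{equation}\label{eq:elem}
\frac1{(u-x)^m}=\int_0^\infty e^{\eta x}\,\frac{\eta^{m-1}e^{-\eta u}}{(m-1)!}\,d\eta,
\qquad
e^{\lambda x}=1+\int_0^\infty e^{-\eta/x}\sum_{n\ge1}\frac{\lambda^n\eta^{n-1}}{n!\,(n-1)!}\,d\eta.
\end{equation}
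By the first, $((u-\hmu_k)^{-m})_k$ is a linear mixture whenever $u>\max_k\hmu_k$. By the second, every linear mixture is a reciprocal mixture.

A smooth function $f$ on $(0,\infty)$ is \emph{completely monotone} (CM) if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. We use three classical facts \cite[Section XIII.4]{Feller}. A function is CM if and only if it is the Laplace transform of a measure on $[0,\infty)$. Products of CM functions are CM. If $g>0$ and $g'$ is CM, then $1/g$ is CM. The next lemma is familiar from the theory of scale functions of L\'evy processes (see, e.g., \cite{KR}).

\begin{lemma}\label{lem:cm}
Let $\psi\in C^2[0,\infty)$ satisfy $\psi(0)=\psi'(0)=0$, and let $\psi''$ be positive and CM. Then $z/\psi(z)$ and $1/\psi(z)$ are CM.
\end{lemma}
\begin{proof}
The function $\psi(z)/z$ is positive, and its derivative $\int_0^1s\,\psi''(sz)\,ds$ is CM. Hence $z/\psi(z)$ is CM, and so is its product with $1/z$.
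\end{proof}

With the reciprocal score, the Lai--Robbins proportions are exactly a mixture. The substitution in the proof passes from Bernoulli to geometric distributions, which are reciprocal families in the sense of Letac and Mora~\cite{LM}.

\begin{lemma}\label{lem:recip}
For each $u\in(0,1)$ there is a measure $\nu_u$ on $[0,\infty)$ such that
\[
\frac1{\kl(x,u)}=\int e^{-\eta/x}\,\nu_u(d\eta)\qquad\text{for all }x\in[0,u).
\]
\end{lemma}
\begin{proof}
For $z\ge0$ put $y=1/u+z$ and $\psi(z)=y\,\kl(1/y,u)$. Then $\psi(0)=\psi'(0)=0$. Since $\partial_x^2\kl(x,u)=1/(x(1-x))$, we get $\psi''(z)=1/(y(y-1))$, which is CM in $z$. By Lemma~\ref{lem:cm},
\[
\frac1{\kl(1/y,u)}=\frac1{u\,\psi(z)}+\frac z{\psi(z)}
\]
is CM, so it equals $\int e^{-\eta z}\nu(d\eta)$ for some $\nu$. The measure $\nu_u(d\eta)=e^{\eta/u}\nu(d\eta)$ gives the claim for $x=1/y>0$. Dominated convergence extends it to $x=0$.
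\end{proof}

For the linear score an exact representation is impossible, as Corollary~\ref{cor:compare} will show. There is, however, an explicit approximation. For $u\in(0,1)$ and $D>0$, let
\[
\psi_u(D)=\frac{D^2}{2u}+(1-u+D)\log\frac{1-u+D}{1-u}-D,
\qquad
h_u(D)=\frac{4}{3\psi_u(D)}\left(\frac{\psi_u(u)}{\kl(0,u)}\right)^{D/u}.
\]

\begin{lemma}\label{lem:linear}
The function $h_u$ is CM, and $1\le h_u(u-x)\,\kl(x,u)\le\frac43$ for all $x\in[0,u)$.
\end{lemma}

The proof is in the supplementary material.

\subsection{Mixed Boltzmann Exploration}

After one sweep, time is divided into epochs. Epoch $i\ge1$ consists of the slots $K2^{i-1}<t\le K2^i$ and uses the parameters
\[
\xi_i=5\log(2Ki),\qquad
\eps_i=\min\Big\{\frac1{10},\Big(\frac{\xi_i}i\Big)^{1/3}\Big\},\qquad
\ell_i=\frac{3\xi_i}{\eps_i^2}=3\max\{100\xi_i,\ \xi_i^{1/3}i^{2/3}\}.
\]
The sequence $\eps_i$ is nonincreasing and tends to zero, while $\xi_i$ and $\ell_i$ increase. We omit the argument $t$ when it is clear.

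In slot $t$ of epoch $i$, let $U_t$ be the least $u$ such that every arm $k$ satisfies
\begin{equation}\label{eq:index}
u\ge\hmu_k+\sqrt{\ell_i/n_k}
\qquad\text{and}\qquad
n_k\,\kl(\hmu_k,u)\ge\log(t/n_k)+\xi_i.
\end{equation}
By continuity, one of these inequalities is an equality for some arm. We call the first such arm the \emph{critical arm} $a_t$, and put
\[
d_k(t)=U_t-\hmu_k(t)>0,\qquad r_t=d_{a_t}(t).
\]
A $\sigma$-mixture $q$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac1{\kl(\hmu_k,U_t)}\le q_k\le\frac{\ell_i}{4d_k^2}\qquad\text{for all }k.
\end{equation}
We consider three rules for choosing it. Each takes $q=0$ if $U_t\ge1$, and otherwise proceeds as follows.
\begin{itemize}
\item \textbf{Rule A} (reciprocal score): $q_k=1/\kl(\hmu_k,U_t)$.
\item \textbf{Rule B} (linear score): $q_k=h_{U_t}(d_k)$.
\item \textbf{Rule C} (linear score): $q$ minimizes $\sum_k(\max_j\hmu_j-\hmu_k)q_k$ over admissible vectors, up to an additive error $1/t$.
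\end{itemize}
Rules A and B are admissible by Lemmas~\ref{lem:recip} and~\ref{lem:linear} and by \eqref{eq:klint}. In particular, the program in Rule C is feasible.

The sampling distribution has two parts. The part $w$ spends about $q_k$ pulls on arm $k$ per unit of $\log t$, with a small surplus. The part $v$ is an ordinary softmax, just flat enough to reach the critical arm. Algorithm~\ref{alg:mbe} gives the details.

\begin{algorithm}[ht]
\caption{Mixed Boltzmann Exploration (MBE)}\label{alg:mbe}
\begin{algorithmic}[1]
\State \textbf{input}: one of Rules A, B, C, with its score $\sigma$.
\State Pull each arm once.
\For{$i=1,2,\dots$}
\For{$t=K2^{i-1}+1,\dots,K2^i$}
\State Compute $U_t$, $d_k$, $r_t$ and the vector $q$ given by the rule.
\State $w_k=(q_k+12\eps_i/d_k^2)/t$ and $v_k=e^{-d_k/r_t}\big/\sum_je^{-d_j/r_t}$, for all $k$.
\State $p_k=w_k+\big(1-\sum_jw_j\big)v_k$, for all $k$.
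\State Write $p$ as a $\sigma$-mixture and draw $\eta_t$ from \eqref{eq:law}.
\State Draw $k_t$ from \eqref{eq:BE}, pull it, and update its count and empirical mean.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:index} and \eqref{eq:adm}, $w_k\le\ell_i/(2td_k^2)\le n_k/(2t)$, so $\sum_kw_k\le1/2$. Thus $p$ is a probability vector, it is a $\sigma$-mixture by \eqref{eq:elem}, and
\begin{equation}\label{eq:p}
\max\{w_k,\ v_k/2\}\le p_k\le w_k+v_k.
\end{equation}
Given the history before slot $t$, arm $k$ is pulled with probability $p_k(t)$. Under Rules A and B this probability is explicit once $U_t$ is known, so an implementation need not compute the mixing measure.

Several ingredients come from earlier work. The second condition in \eqref{eq:index} is a variant of the KL-UCB+ index~\cite{GC}. Sampling in inverse proportion to a power of an estimated gap appears in \cite{AL,SS}. Rule C follows the practice of solving a lower-bound program at the estimated parameters~\cite{GL,CMP}.

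\section{Analysis}

We first bound the regret of MBE at every horizon, and then determine the limits of the linear score. The proofs of Lemmas~\ref{lem:stab} and~\ref{lem:conc} are deferred to the supplementary material. Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Analysis of Algorithm~\ref{alg:mbe}}

Everything before Theorem~\ref{thm:finite} holds for all three rules. Put $H_i=\ell_i+i$, and note that $H_i\le CKi$. From \eqref{eq:index}, the definition of the critical arm and \eqref{eq:klint}, every slot $t$ of epoch $i$ satisfies
\begin{equation}\label{eq:crude}
n_kd_k^2\ge\ell_i\ \text{ for all }k,\qquad n_{a_t}r_t^2\le H_i.
\end{equation}
The first lemma controls how $1/\kl$ reacts to errors in either argument. It is uniform up to the boundary of $[0,1]$.

\begin{lemma}\label{lem:stab}
Let $0<\eps\le1/10$, $x\in[0,1]$, $u\in\mathbb R$ and $D=u-x$.
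\begin{enumerate}
\item[(a)] If $\hat x\in[0,1]$, $d=u-\hat x>0$ and $\kl(\hat x,x)\le\eps^2d^2$, then $|D-d|\le\eps d$ and
\[
\Big|\frac1{\kl(\hat x,u)}-\frac1{\kl(x,u)}\Big|\le\frac{3\eps}{D^2}.
\]
\item[(b)] If $x<u<1$ and $x<u'\le u+e^{-3/\eps}D$, then $\dfrac1{\kl(x,u')}\ge\dfrac1{\kl(x,u)}-\dfrac\eps{D^2}$.
\end{enumerate}
\end{lemma}

We also use the peeling inequality of Garivier and Capp\'e~\cite{GC}, in the following form.

\begin{lemma}\label{lem:conc}
Let $\bar X_n$ be the average of the first $n$ terms of an i.i.d.\ Bernoulli$(x)$ sequence. For $z\ge1$ and $N\ge3$,
\[
\PP\big(\exists n\le N:\ n\,\kl(\bar X_n,x)\ge z\big)\le6e\,z\,e^{-z}\log N.
\]
\end{lemma}

Call a slot $t$ of epoch $i$ \emph{good} if, for all arms $k$ and all $K<s\le t$,
\begin{equation}\label{eq:good}
n_k(s)\,\kl(\hmu_k(s),\mu_k)\le\xi_i
\qquad\text{and}\qquad
n_k(s)\ge(1-\eps_i)\sum_{K<s'<s}p_k(s')-\frac{\xi_i}{\eps_i}.
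\end{equation}
Otherwise call it \emph{bad}. Whether $t$ is good is determined by the history before $t$. The second inequality implies
\begin{equation}\label{eq:mass}
\sum_{K<s'\le s}p_k(s')\le2n_k(s)+\ell_i.
\end{equation}
Call a slot $s$ of epoch $j$ \emph{accurate} if $\kl(\hmu_k(s),\mu_k)\le\eps_j^2d_k(s)^2$ for all $k$. In an accurate slot, Lemma~\ref{lem:stab}(a) gives
\begin{equation}\label{eq:acc}
0.9\,d_k(s)\le U_s-\mu_k\le1.1\,d_k(s)\ \text{ for all }k.
\end{equation}
It follows that
\begin{equation}\label{eq:acc2}
\mu_1<U_s\le\mu_1+1.1\,r_s,\qquad d_k(s)\ge\Delta_k/2\ \text{ for all }k.
\end{equation}
The next lemma says that bad slots are rare, and that a good slot has a long accurate past.

\begin{lemma}\label{lem:good}
The event $F_i$ that epoch $i$ contains a bad slot satisfies $\PP(F_i)\le CK^{-2}i^{-3}$. If $t$ is a good slot of epoch $i$, then every slot $s\le t$ in an epoch $j\ge i^{1/3}$ is accurate.
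\end{lemma}
\begin{proof}
Fix $k$. By Lemma~\ref{lem:conc}, the first inequality in \eqref{eq:good} fails for some $s\le K2^i$ with probability at most $C\xi_i\log(K2^i)e^{-\xi_i}\le C(Ki)^{-3}$. The process
\[
\exp\Big(\sum_{K<s'<s}\big[(1-e^{-\eps_i})p_k(s')-\eps_i\mathbf 1\{k_{s'}=k\}\big]\Big)
\]
is a nonnegative supermartingale started at $1$, and $1-e^{-\eps_i}\ge\eps_i(1-\eps_i)$. By Ville's inequality, the second inequality in \eqref{eq:good} ever fails with probability at most $e^{-\xi_i}$. A union bound over $k$ proves the first claim.

If $j\ge i^{1/3}$, then $\xi_i\le3\xi_j$. By \eqref{eq:good} and \eqref{eq:crude}, $\kl(\hmu_k(s),\mu_k)\le3\xi_jd_k(s)^2/\ell_j=\eps_j^2d_k(s)^2$.
\end{proof}

Define the \emph{scale} of slot $s$ to be the number $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta/2<\min\{r_s,1\}\le\delta$. We now show that all uses of $v$ at one scale can be charged to a single arm. Charging the probability of one arm to another is a device from the analysis of Thompson sampling~\cite{AG}.

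\begin{lemma}\label{lem:scale}
Let $s$ and $s^*$ be accurate slots of the same scale $\delta$, and let $b=a_{s^*}$. Then for every arm $k$,
\[
v_k(s)\le2e^5\,e^{-\Delta_k/(2\delta)}\,p_b(s).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:acc} and \eqref{eq:acc2} at $s^*$, we have $\Delta_b\le\min\{1,\,1.1r_{s^*}\}\le1.1\delta\le2.2r_s$. The same inequalities at $s$ give
\[
d_b(s)\le(U_s-\mu_1+\Delta_b)/0.9\le4r_s.
\]
Hence $v_k(s)/v_b(s)\le e^{4-\Delta_k/(2r_s)}\le e^{5-\Delta_k/(2\delta)}$, where the last step holds because either $r_s\le\delta$ or $\delta=1$. Finally, $v_b\le2p_b$ by \eqref{eq:p}.
\end{proof}

\begin{corollary}\label{cor:count}
Let $t$ be a good slot of epoch $i$, and let $0<\rho\le1$. Among the slots $s\le t$ in epochs $j\ge i^{1/3}$, at most $CKH_i/\rho^2$ have $r_s>\rho$.
\end{corollary}
\begin{proof}
These slots are accurate by Lemma~\ref{lem:good}. Consider those of scale $\delta$, let $s^*$ be the last of them, and let $b=a_{s^*}$. Summing Lemma~\ref{lem:scale} over $k$ gives $1\le2e^5Kp_b(s)$ for each of them. By \eqref{eq:mass} and \eqref{eq:crude}, their number is at most $2e^5K(2n_b(s^*)+\ell_i)\le CKH_i/\delta^2$. Sum over the scales $\delta\ge\rho$.
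\end{proof}

The following lemma is the main step. It shows that $w$ alone supplies the pulls demanded by the second condition in \eqref{eq:index}, so an arm can be critical only while its count is of lower order.

\begin{lemma}\label{lem:key}
Every good slot $t$ of epoch $i$ satisfies $n_{a_t}(t)\,r_t^2\le C\ell_i$.
\end{lemma}
\begin{proof}
Write $a=a_t$, $n=n_a(t)$, $u=U_t$ and $\eps=\eps_i$. If the first condition in \eqref{eq:index} is an equality for $a$, then $nr_t^2=\ell_i$. Otherwise $u<1$ and
\[
n\,\kl(\hmu_a(t),u)=L,\qquad\text{where }L=\log(t/n)+\xi_i.
\]
Since $2nr_t^2\le L$, it suffices to prove $L\le C\ell_i$. Put $D=u-\mu_a$, $g=1/\kl(\mu_a,u)$ and $\theta=e^{-3/\eps}$. Slot $t$ is accurate, so $0<D<1$ and $g\le1/(2D^2)$, and Lemma~\ref{lem:stab}(a) gives
\begin{equation}\label{eq:demand}
n\le L\,(g+3\eps/D^2).
\end{equation}

We now bound $n$ from below. Let $S$ be the set of slots $s<t$ that lie in an epoch $j\ge i^{1/3}$ and have $r_s\le\theta D/2$. Such a slot is accurate, so \eqref{eq:acc2} and $\mu_1<u$ give $\mu_a<U_s\le u+\theta D$. Therefore
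\[
s\,p_a(s)\ \ge\ \frac1{\kl(\hmu_a(s),U_s)}+\frac{12\eps_j}{d_a(s)^2}
\ \ge\ \frac1{\kl(\mu_a,U_s)}+\frac{(12\cdot0.81-3)\eps_j}{(U_s-\mu_a)^2}
\ \ge\ g+\frac{5\eps}{D^2}.
\]
The first step uses \eqref{eq:p} and \eqref{eq:adm}. The second uses Lemma~\ref{lem:stab}(a) and \eqref{eq:acc}. The third uses Lemma~\ref{lem:stab}(b), $\eps_j\ge\eps$ and $U_s-\mu_a\le(1+\theta)D$. As $(1-\eps)(g+5\eps/D^2)\ge g+4\eps/D^2$, the second inequality in \eqref{eq:good} yields
\begin{equation}\label{eq:supply}
n\ge\Big(g+\frac{4\eps}{D^2}\Big)\sum_{s\in S}\frac1s-\frac{\xi_i}\eps.
\end{equation}

By Corollary~\ref{cor:count}, the number $M$ of slots before $t$ that are not in $S$ is at most $K2^{i^{1/3}}+CKH_i/(\theta D)^2$. Hence
\[
\sum_{s\in S}\frac1s\ \ge\ \log\frac t{M+1}\ \ge\ \log(tD^2)-\log(CKH_i)-i^{1/3}-\frac6\eps.
\]
Each subtracted term is at most $C\xi_i/\eps$; for the middle one, use $\eps\le(\xi_i/i)^{1/3}$. Also $nD^2\ge0.81\ell_i\ge1$, so $\log(tD^2)\ge L-\xi_i$. Thus $\sum_{s\in S}1/s\ge L-C\xi_i/\eps$.

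Insert this in \eqref{eq:supply} and compare with \eqref{eq:demand}. The terms $Lg$ cancel. Since $g+4\eps/D^2\le1/D^2$ and $D<1$, what remains is $\eps L/D^2\le C\xi_i/(\eps D^2)$. Therefore $L\le C\xi_i/\eps^2\le C\ell_i$.
\end{proof}

Next we show that bad slots have a bounded total cost.

\begin{lemma}\label{lem:bad}
If $\Delta_k>0$, the expected number of bad slots in which arm $k$ is pulled is at most $C/\Delta_k^2$.
\end{lemma}
\begin{proof}
Put $\rho=\Delta_k/3$. Every slot is of at least one of three types.

\emph{Type 1: $\hmu_k(t)>\mu_k+\rho$.} By Hoeffding's inequality, the expected number of pulls of $k$ in such slots is at most $\sum_{n\ge1}e^{-2n\rho^2}\le1/(2\rho^2)$.

\emph{Type 2: $U_t<\mu_1-\rho$.} Since $\hmu_1<U_t$, the integral in \eqref{eq:klint} gives $\kl(\hmu_1,\mu_1)\ge\kl(\hmu_1,U_t)+2\rho^2$. If $t$ is in epoch $i$, then \eqref{eq:index} implies
\[
n_1\kl(\hmu_1,\mu_1)\ge\log(t/n_1)+\xi_i+2n_1\rho^2\ge\log(t\rho^2)+\xi_i.
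\]
For $t\ge\rho^{-2}$, Lemma~\ref{lem:conc} bounds the probability of this event by $C(Ki)^{-3}/(t\rho^2)$. The sum of $1/t$ over an epoch is at most $\log2$. So the expected number of slots of this type, including those with $t<\rho^{-2}$, is at most $C/\rho^2$.

\emph{Type 3: $d_k(t)\ge\rho$.} Let $S_i$ be the set of bad slots of this type in epoch $i$. It is empty outside $F_i$. Since $w_k(t)\le\ell_i/(2t\rho^2)$ on $S_i$, we have $\E\sum_{t\in S_i}w_k(t)\le\ell_i\PP(F_i)/\rho^2$. By \eqref{eq:p} and \eqref{eq:crude},
\[
v_k(t)=v_{a_t}(t)\,e^{1-d_k/r_t}\le2e\,p_{a_t}(t)\exp\big(-\rho\sqrt{n_{a_t}/H_i}\big)\qquad(t\in S_i).
\]
Membership in $S_i$, the arm $a_t$ and its count are all determined before slot $t$. So we may replace $p_{a_t}(t)$ by $\mathbf 1\{k_t=a_t\}$ inside an expectation. Each arm is pulled at most once with any given count, and hence
\[
\E\sum_{t\in S_i}v_k(t)\le2eK\,\PP(F_i)\sum_{n\ge1}e^{-\rho\sqrt{n/H_i}}\le\frac{4eKH_i\,\PP(F_i)}{\rho^2}.
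\]
By Lemma~\ref{lem:good}, $KH_i\PP(F_i)\le C/i^2$. Summing over $i$ and using $p_k\le w_k+v_k$ finishes the proof.
\end{proof}

Together, these lemmas show that only $q$ contributes to the leading term of the regret. Write
\[
\Lambda_T=\log^{2/3}T\,\log^{1/3}(K\log T).
\]

\begin{corollary}\label{cor:master}
Let $T>K$ and $\Delta_k>0$, and let $G_k$ be the set of good slots $t$ with $\lceil\Delta_k^{-2}\rceil<t\le T$. Then
\[
\E[\tau_k(T)]\le\E\sum_{t\in G_k}\frac{q_k(t)}t+\frac{C\Lambda_T}{\Delta_k^2}.
\]
\end{corollary}
\begin{proof}
Let $I$ be the epoch of $T$. Then $I\le C\log T$ and $\xi_I\le C\log(K\log T)\le C\log T$, so
\begin{equation}\label{eq:epssum}
\sum_{i\le I}\eps_i\le\tfrac32\,\xi_I^{1/3}I^{2/3}\le\ell_I\le C\Lambda_T.
\end{equation}
The initial sweep, the first $\lceil\Delta_k^{-2}\rceil$ slots and the bad slots contribute at most $C/\Delta_k^2$ pulls in expectation, by Lemma~\ref{lem:bad}. The other slots contribute at most $\E\sum_{t\in G_k}(w_k+v_k)$. By \eqref{eq:acc2} and \eqref{eq:epssum}, the surplus terms $12\eps_i/(td_k^2)$ in $w_k$ add up to at most $C\Lambda_T/\Delta_k^2$.

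It remains to sum $v_k$. Consider the slots of $G_k$ of scale $\delta$, let $s^*$ be the last of them, and let $b=a_{s^*}$. Lemma~\ref{lem:key} gives $n_b(s^*)\le C\ell_I/\delta^2$. By Lemma~\ref{lem:scale} and \eqref{eq:mass}, the sum of $v_k$ over these slots is at most $C\ell_I\delta^{-2}e^{-\Delta_k/(2\delta)}$. Summing over dyadic $\delta$ gives $C\ell_I/\Delta_k^2$.
\end{proof}

\begin{theorem}\label{thm:finite}
Run MBE with Rule A (reciprocal score) and put $\kappa=1$, or with Rule B (linear score) and put $\kappa=4/3$. There is an absolute constant $C$ such that for all $K\ge2$, all $\mu\in[0,1]^K$ and all $T>K$,
\[
\E[R(T)]\le\sum_{k:\Delta_k>0}\bigg\{\kappa\,\frac{\Delta_k\log_+(T\Delta_k^2)}{\kl(\mu_k,\mu_1)}+C\,\frac{\log^{2/3}T\,\log^{1/3}(K\log T)}{\Delta_k}\bigg\}.
\]
\end{theorem}
\begin{proof}
In a good slot of epoch $i$ we have $U_t>\mu_1$. Lemmas~\ref{lem:linear} and~\ref{lem:stab}(a) then give
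\[
q_k\le\frac\kappa{\kl(\hmu_k,U_t)}\le\frac\kappa{\kl(\mu_k,\mu_1)}+\frac{3\kappa\eps_i}{\Delta_k^2}.
\]
Apply Corollary~\ref{cor:master}, together with \eqref{eq:epssum} and $\sum_{t\in G_k}1/t\le\log_+(T\Delta_k^2)$.
\end{proof}

\begin{corollary}
With Rule A, $\limsup_{T\to\infty}\E[R(T)]/\log T\le\cLR(\mu)$. With Rule A or B, and for all $T>K$, the expected regret is at most $C\sum_{k:\Delta_k>0}\Delta_k^{-1}\log T$ and at most $C\sqrt{KT\Lambda_T}$.
\end{corollary}
\begin{proof}
The first two claims hold because $\Lambda_T=o(\log T)$ and $\Lambda_T\le2\log T$. For the third, put $\rho=e\sqrt{K\Lambda_T/T}$. Arms with $\Delta_k\le\rho$ cost at most $T\rho$ in total. The function $\log(T\Delta^2)/\Delta$ decreases for $\Delta\ge\rho$, and $\log(T\rho^2)\le C\Lambda_T$. The proof of Theorem~\ref{thm:finite} treats each arm separately, so each remaining arm costs at most $C\Lambda_T/\rho$.
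\end{proof}

\subsection{Analysis of the Linear Score}

Call an instance \emph{regular} if $\mu_k<\mu_1<1$ for all $k\ne1$. Let $\mathcal F$ be the set of finite sums $f(\Delta)=\sum_jb_je^{-\lambda_j\Delta}$ with $b_j,\lambda_j\ge0$. For a regular instance, define
\begin{equation}\label{eq:LP}
\cB(\mu)=\inf\Big\{\sum_{k\ne1}\Delta_kf(\Delta_k)\ :\ f\in\mathcal F,\ \ f(\Delta_k)\ge\frac1{\kl(\mu_k,\mu_1)}\text{ for all }k\ne1\Big\}.
\end{equation}
A policy is \emph{consistent} if $\E[R(T)]=o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance. Lai and Robbins~\cite[Theorem 2]{LR} proved that, for a consistent policy, a regular instance, $k\ne1$ and $\zeta>0$,
\begin{equation}\label{eq:LR}
\PP\Big(\tau_k(T)\ge\frac{(1-\zeta)\log T}{\kl(\mu_k,\mu_1)}\Big)\longrightarrow1.
\end{equation}
For a Boltzmann policy, let $\pi(t)$ be the distribution \eqref{eq:BE} at the realized rate $\eta_t$. In the slots of a sweep, put $\eta_t=0$ and $\pi_k(t)=1/K$. We first record that the pull counts follow these probabilities.

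\begin{lemma}\label{lem:as}
For a consistent Boltzmann policy on a regular instance, almost surely $\hmu(t)\to\mu$ and, for every $k$, $\tau_k(T)\to\infty$ and $\tau_k(T)\big/\sum_{t\le T}\pi_k(t)\to1$.
\end{lemma}
\begin{proof}
Each $\tau_k(T)$ tends to infinity in probability, by \eqref{eq:LR} for $k\ne1$ and by consistency for $k=1$. By monotonicity it does so almost surely, and the strong law gives $\hmu(t)\to\mu$. Sweeps contribute the same amount to $\tau_k(T)$ and to $\sum_{t\le T}\pi_k(t)$, up to an error of at most $1$. The contributions of the other slots are almost surely either both bounded or asymptotically equivalent, by L\'evy's extension of the Borel--Cantelli lemmas \cite[Section 12.15]{Williams}.
\end{proof}

\begin{theorem}\label{thm:exact}
On every regular instance, every consistent Boltzmann policy with the linear score satisfies
\[
\liminf_{T\to\infty}\frac{\E[R(T)]}{\log T}\ge\cB(\mu).
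\]
MBE with Rule C is such a policy, and it satisfies $\E[R(T)]/\log T\to\cB(\mu)$ on every regular instance.
\end{theorem}
\begin{proof}
\emph{Lower bound.} We work with vectors indexed by the suboptimal arms, and with the $\ell_1$ norm. Let $\mathcal K$ be the closure of the convex cone $\{(f(\Delta_k))_{k\ne1}:f\in\mathcal F\}$. Let $P$ be the linear map that averages coordinates within each group of arms of equal mean. Let $\Phi(\eta,x)$ be the probability vector proportional to $(e^{\eta x_k})_{k\ne1}$. Then $\Phi(\eta,\mu)\in\mathcal K$, and we claim that
\begin{equation}\label{eq:unif}
\sup_{\eta\ge0}\|P\Phi(\eta,x)-\Phi(\eta,\mu)\|\longrightarrow0\qquad\text{as }x\to\mu.
\end{equation}
On a bounded range of $\eta$ this is uniform continuity, because $P\Phi(\eta,\mu)=\Phi(\eta,\mu)$. As $\eta\to\infty$, both vectors tend to the uniform distribution on the second-best arms, uniformly for $x$ near $\mu$. This proves \eqref{eq:unif}.

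Now $(\pi_k(t))_{k\ne1}=(1-\pi_1(t))\,\Phi(\eta_t,\hmu(t))$. Sum over $t$, and use \eqref{eq:unif} and Lemma~\ref{lem:as}. The vector $\tau(T)=(\tau_k(T))_{k\ne1}$ then satisfies
\begin{equation}\label{eq:cone}
\mathrm{dist}(P\tau(T),\mathcal K)=o(\|\tau(T)\|)\qquad\text{almost surely.}
\end{equation}
Suppose that $\E[R(T_j)]/\log T_j\to c<\infty$ along a sequence $T_j\to\infty$. By \eqref{eq:LR}, after passing to a subsequence we have $\liminf_j\tau_k(T_j)/\log T_j\ge1/\kl(\mu_k,\mu_1)$ almost surely, for all $k\ne1$. By Fatou's lemma, $\liminf_jR(T_j)/\log T_j\le c$ with positive probability. Fix an outcome that has both properties and satisfies \eqref{eq:cone}.

Along a further subsequence, $\tau(T_j)/\log T_j$ converges to a vector $y$ with $\sum_k\Delta_ky_k\le c$ and $y_k\ge1/\kl(\mu_k,\mu_1)$. The vector $Py$ satisfies the same inequalities, and it lies in $\mathcal K$ by \eqref{eq:cone}. Approximate it using some $f\in\mathcal F$, and add a small constant to $f$ to restore feasibility. This gives $\cB(\mu)\le c$.

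\emph{Upper bound.} In a good slot of epoch $i$, \eqref{eq:adm} and \eqref{eq:acc2} give $q_k\le\ell_i/\Delta_k^2$. So Rule C is consistent by Corollary~\ref{cor:master}. Fix a regular instance and $\zeta>0$. Choose $f\in\mathcal F$ that satisfies the constraints of \eqref{eq:LP} strictly and has value at most $\cB(\mu)+\zeta$.

Call a good slot of epoch $i$ \emph{settled} if $r_t\le1/i$. Corollary~\ref{cor:count}, applied to the last good slot of the epoch, shows that at most $CKH_ii^2$ good slots of epoch $i$ are not settled. In each of them $q_k/t\le\ell_i2^{-i}/\Delta_k^2$. Their total contribution to Corollary~\ref{cor:master} is therefore bounded.

In a settled slot, $\mu_1<U_t\le\mu_1+1.1/i$ and $|\hmu_k-\mu_k|\le\eps_id_k\le3\eps_i$. Hence $U_t\to\mu_1$ and $\hmu\to\mu$ as $i\to\infty$, uniformly over settled slots and outcomes. For large $i$, arm $1$ has the largest empirical mean and $U_t<1$. Consider
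\[
q'_k=f(\hmu_1-\hmu_k)+d_1/d_k^3.
\]
This is a linear mixture by \eqref{eq:elem}, and it is admissible for large $i$. Indeed, the lower bound in \eqref{eq:adm} holds for $k\ne1$ by strict feasibility, and for $k=1$ by \eqref{eq:klint}. The upper bound holds because $q'_kd_k^2\le f(0)+1$ and $\ell_i\to\infty$.

Since $d_1\to0$, the objective of Rule C at $q'$ tends to $\sum_{k\ne1}\Delta_kf(\Delta_k)$. Moreover, $(\hmu_1-\hmu_k)/\Delta_k\to1$ for $k\ne1$. So the vector chosen by Rule C satisfies $\sum_k\Delta_kq_k\le\cB(\mu)+2\zeta$ in all settled slots of all sufficiently late epochs. Corollary~\ref{cor:master} gives $\limsup_T\E[R(T)]/\log T\le\cB(\mu)+2\zeta$, and $\zeta$ was arbitrary.
\end{proof}

We can now compare the two constants. They differ because sums of exponentials are log-convex, whereas $x\mapsto1/\kl(x,\mu_1)$ is not log-convex near $x=0$.

\begin{corollary}\label{cor:compare}
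Every regular instance satisfies $\cLR\le\cB\le\frac43\cLR$, and $\cB=\cLR$ if $K\le3$. For every $K\ge4$ there is a regular instance with $\cB>\cLR$. For some $K$ there is a regular instance with $\cB>1.04\,\cLR$.
\end{corollary}
\begin{proof}
The first inequality is immediate from \eqref{eq:LP}. The second follows by applying Theorems~\ref{thm:finite} and~\ref{thm:exact} to Rule B. If $K\le3$, a single exponential meets all the constraints with equality, since $1/\kl(\mu_1-\Delta,\mu_1)$ decreases in $\Delta$.

Now let $\mu_1=u$, and let the suboptimal means include $0$, $0.075u$ and $0.3u$. For a feasible $f$, put $y_0=f(u)\kl(0,u)$ and $y_1=f(0.7u)\kl(0.3u,u)$. H\"older's inequality gives $f(0.925u)\le f(u)^{3/4}f(0.7u)^{1/4}$, so
\[
y_0^{3/4}y_1^{1/4}\ge\frac{\kl(0,u)^{3/4}\,\kl(0.3u,u)^{1/4}}{\kl(0.075u,u)}.
\]
As $u\to0$, $\kl(xu,u)/u\to1-x+x\log x$. The right side therefore tends to
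\[
\frac{(0.33880\ldots)^{1/4}}{0.7307\ldots}>1.043.
\]
Fix $u$ so small that the right side exceeds $1.043$. Every feasible $f$ then overshoots one of two constraints by this factor, so $\cB>\cLR$.

For the last claim, keep one arm of mean $0.075u$ and take many arms of means $0$ and $0.3u$. Choose their numbers so that these two groups account for fractions at least $0.999\cdot\frac34$ and $0.999\cdot\frac14$ of $\cLR$. By the inequality of arithmetic and geometric means, every feasible $f$ has value at least $0.999(\frac34y_0+\frac14y_1)\cLR\ge0.999\cdot1.043\,\cLR>1.04\,\cLR$.
\end{proof}

Finally, we show that the dependence of $\eta_t$ on the data cannot be dropped.

\begin{theorem}\label{thm:fixed}
Consider a consistent Boltzmann policy with the linear score whose sweep times and learning rates are deterministic, as in ABE. There is a regular instance on which
\[
\liminf_{T\to\infty}\frac{\E[R(T)]}{\log T}\ge\frac{K-1}{128}\,\cLR(\mu).
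\]
\end{theorem}
\begin{proof}
Put $\Delta=1/(8K)$ and $W(T)=\sum_{t\le T}e^{-2\Delta\eta_t}$. The quantity $W(T)$ does not depend on the instance.

First take $\mu_1=\frac12$, $\mu_K=\frac12-4\Delta$, and all other means equal to $\frac12-\Delta$. By Lemma~\ref{lem:as}, eventually $\hmu_j-\hmu_K\ge2\Delta$ for all $j<K$, and then $\pi_K(t)\le e^{-2\Delta\eta_t}/(K-1)$. Since $\kl(\mu_K,\frac12)\le64\Delta^2$, Lemma~\ref{lem:as} and \eqref{eq:LR} give
\[
\liminf_{T\to\infty}\frac{W(T)}{\log T}\ge\frac{K-1}{64\Delta^2}.
\]

Next take $\mu=(\frac12,\frac12-\Delta,0,\dots,0)$, for which $\cLR\le1/(2\Delta)+K\le1/\Delta$. Eventually $\hmu_1-\hmu_2\le2\Delta$, and then $1-\pi_1\ge\pi_2/(\pi_1+\pi_2)\ge\frac12e^{-2\Delta\eta_t}$. By Lemma~\ref{lem:as}, $R(T)\ge(1-o(1))\Delta W(T)/2$ almost surely. Fatou's lemma gives $\liminf_T\E[R(T)]/\log T\ge(K-1)/(128\Delta)$.
\end{proof}

\section{Conclusion}

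For Bernoulli arms, the optimal regret of Boltzmann exploration on the empirical means is $(\cB+o(1))\log T$. The constant $\cB$ can exceed the Lai--Robbins constant, but by at most one third, and a softmax of $-1/\hmu$ removes the excess.

Some questions remain. We do not know the exact supremum of $\cB/\cLR$. Our worst-case bound is weaker than the $O(\sqrt{KT\log K})$ bound known for arm-specific learning rates~\cite{KLMS}. We have not treated the graph-structured feedback studied in \cite{ABE}. The numerical constants in MBE were chosen to keep the proofs short, and we make no claim about its empirical performance.

\newpage
\section*{Supplementary Material}
\appendix
\section{Proofs}

Two of the proofs use the elementary inequality
\begin{equation}\label{eq:logmean}
\log(u/x)\le(u-x)/\sqrt{ux}\qquad(0<x\le u).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:linear}}

We have $\psi_u(0)=\psi_u'(0)=0$, and $\psi_u''(D)=1/u+1/(1-u+D)$ is CM. So $1/\psi_u$ is CM by Lemma~\ref{lem:cm}.

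For $x\in[0,u)$, put $D=u-x$ and $z=D/u\in(0,1]$, and define
\[
m(z)=\frac{2\big(z+(1-z)\log(1-z)\big)}{z^2}-1=\sum_{n\ge1}\frac{2z^n}{(n+1)(n+2)},
\qquad
b(z)=2u\int_0^1\frac{1-s}{1-u+suz}\,ds.
\]
Direct calculation gives
\[
\psi_u(D)=\frac{D^2}{2u}\big(1+b(z)\big),\qquad
\kl(x,u)=\frac{D^2}{2u}\big(1+m(z)+b(z)\big).
\]
Thus $Q(z):=\kl(x,u)/\psi_u(D)=1+m(z)/(1+b(z))$. Let $\beta=b(1)$. The integral formula shows that $\beta\le b(z)\le\beta/z$. Since $m(1)=1$, we have
\[
\gamma:=Q(1)=1+\frac1{1+\beta}>1.
\]
Hence $h_u(D)=\frac43\gamma^{-D/u}/\psi_u(D)$ is a product of CM functions. Also $h_u(D)\kl(x,u)=\frac43Q(z)\gamma^{-z}$, so it remains to prove $\frac34\gamma^z\le Q(z)\le\gamma^z$.

\emph{Upper bound.} The coefficients of $m$ sum to $1$ and the first is $1/3$, so $m(z)\le z/3+2z^2/3$. The function $2^z-1-z/3-2z^2/3$ is concave on $[0,1]$ and vanishes at both ends. Therefore $m(z)\le2^z-1$, and
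\[
Q(z)\le1+\frac{2^z-1}{1+\beta}\le\Big(1+\frac1{1+\beta}\Big)^z=\gamma^z,
\]
where the second step uses the concavity of $s\mapsto(1+s)^z$ on $[0,1]$.

\emph{Lower bound.} We have $Q(z)\ge1+zm(z)/(z+\beta)$ and $\gamma^z\le1+z/(1+\beta)$. So it suffices to show that
\begin{equation}\label{eq:goal}
(1+\beta)\Big(1+\frac{4zm(z)}{z+\beta}\Big)\ge3z.
\end{equation}
Put $y=\sqrt{1-z}$. By \eqref{eq:logmean}, $(1-z)\log(1-z)\ge-zy$, and hence $zm(z)\ge2(1-y)-z=(1-y)^2$. Since $1+\beta=y^2+(z+\beta)$, the Cauchy--Schwarz inequality bounds the left side of \eqref{eq:goal} from below by
\[
\big(y+2\sqrt{zm(z)}\big)^2\ge(2-y)^2=3z+(2y-1)^2.
\]
This proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $0\le x<u<1$ and $D=u-x$. In \eqref{eq:klint}, write $\frac1{s(1-s)}=\frac1s+\frac1{1-s}$. Bound $1/s$ from below by $1/u$, and apply Chebyshev's integral inequality to the increasing functions $s-x$ and $1/(1-s)$. This gives
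\begin{equation}\label{eq:kllow}
\kl(x,u)\ge\frac D2\Big(\frac Du+\log\frac{1-x}{1-u}\Big)\ge\frac{D^2}2\Big(\frac1u+\frac1{1-x}\Big).
\end{equation}
For $x>0$, \eqref{eq:logmean} and \eqref{eq:kllow} yield
\[
|\partial_x\kl(x,u)|=\log\frac ux+\log\frac{1-x}{1-u}\le\frac1{\sqrt x}\Big(\frac Du+\log\frac{1-x}{1-u}\Big)\le\frac{2\kl(x,u)}{D\sqrt x}.
\]
Together with $\kl(x,u)\ge2D^2$, this shows that
\begin{equation}\label{eq:deriv}
\Big|\partial_x\frac1{\kl(x,u)}\Big|\le\frac1{(u-x)^3\sqrt x}.
\end{equation}

(a) The Kullback--Leibler divergence dominates both the squared total variation distance and the squared Hellinger distance. So $|\hat x-x|\le\eps d$ and $|\sqrt{\hat x}-\sqrt x|\le\eps d$. The first inequality says that $|D-d|\le\eps d$. In particular, $0.9d\le D\le1.1d$ and $u>x$. If $u\ge1$, both reciprocals vanish. Otherwise, integrating \eqref{eq:deriv} between $x$ and $\hat x$ bounds their difference by
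\[
\frac{2|\sqrt{\hat x}-\sqrt x|}{\min\{d,D\}^3}\le\frac{2\eps d}{\min\{d,D\}^3}\le\frac{3\eps}{D^2}.
\]

(b) The claim is trivial if $u'\le u$ or $\kl(x,u)\ge D^2/\eps$, so assume that neither holds. Then \eqref{eq:kllow} gives $1-x\le e^{2/\eps}(1-u)$. Hence
\[
u'-u\le e^{-3/\eps}(1-x)\le(1-u)/2.
\]
For $s\in[u,u']$ we therefore have
\[
\frac{s-x}{s(1-s)}\le2D\Big(\frac1u+\frac2{1-u}\Big)\le4De^{2/\eps}\Big(\frac1u+\frac1{1-x}\Big).
\]
Integrate over $[u,u']$ and use \eqref{eq:kllow}. Since $\eps\le1/10$, we obtain
\[
\kl(x,u')-\kl(x,u)\le8e^{-1/\eps}\kl(x,u)\le\eps\,\kl(x,u).
\]
Thus $1/\kl(x,u')\ge(1-\eps)/\kl(x,u)\ge1/\kl(x,u)-\eps/D^2$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

The claim is trivial for $x\in\{0,1\}$. Otherwise, for $y>0$ and $n_0\ge1$, the maximal form of Chernoff's bound states that
\[
\PP\big(\exists n\ge n_0:\ \kl(\bar X_n,x)\ge y\big)\le2e^{-n_0y}.
\]
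It follows from Ville's inequality, applied to the likelihood ratio of Bernoulli$(x')$ to Bernoulli$(x)$ for each of the at most two points $x'$ with $\kl(x',x)=y$.

Put $\gamma=1+1/z$ and cover $[1,N]$ by blocks $[\gamma^j,\gamma^{j+1})$ with $j\ge0$. At most $1+(z+1)\log N\le3z\log N$ blocks are needed. On block $j$, apply the bound above with $n_0=\gamma^j$ and $y=z/\gamma^{j+1}$. The event occurs in that block with probability at most $2e^{-z/\gamma}\le2e^{1-z}$. A union bound over the blocks completes the proof. \qed

\end{document}
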